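# The Limits of Concurrent Permissive Strategy Templates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent strategy templates (ConSTels) describe almost-sure winning strategies by requiring certain series of action probabilities to diverge or converge. We determine how far this idea extends on finite concurrent game graphs. If arbitrary Boolean combinations of these series are allowed, every Muller objective has a greatest winning template. For parity objectives, this template is non-empty exactly when the controller still wins after half of its random choices are handed to the opponent. A three-state co-Büchi game fails this test although it is won almost surely, which refutes the completeness claimed for ConSTels. Arbitrary tail conditions on the recurring edges and on the distributions played at each state do better, but they solve exactly the parity games won by memoryless strategies. Finally, we bound the cost of composition. In a Büchi game with $3m+1$ states and $m$ actions per player, a winning Boolean combination that composes with every compatible safety objective must list $2^{\Omega(\sqrt m)}$ action sets. For all Büchi games, $2^{O(\sqrt{m\log m})}$ sets per state suffice, and $m$ suffice in turn-based games.

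**Keywords:** Concurrent Games · Strategy Templates · Lower Bounds.

## 1 Introduction

Games on finite graphs are a standard model for designing controllers that must satisfy a temporal specification in an adversarial environment. A single winning strategy is often too rigid, because further requirements may arrive after synthesis. *Strategy templates* describe many winning strategies at once through local constraints. They were developed for turn-based parity games [2], and later for stochastic games with qualitative [14] and quantitative [3] objectives.

When both players move simultaneously, winning may require randomization [8,9]. Anand et al. [1] therefore introduced *ConSTels*, which constrain series of action probabilities along every play. They compute ConSTels for safety, Büchi and co-Büchi objectives and combine them by intersection. They observe that their Büchi and co-Büchi templates exclude some winning strategies and that their composition is incomplete. It is natural to ask whether better algorithms, or a richer language of the same kind, could remove these losses.

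**Contribution.** We answer this question for two classes that contain all ConSTels. *Generalized ConSTels* are arbitrary Boolean combinations of the series used in [1]. *Local templates* impose any tail condition on the recurring edges and on the sequences of distributions played at the individual states. For Muller objectives, each class has a greatest winning member (Theorem 1). This leads to two kinds of limits.

(i) *Completeness:* For parity objectives, we characterize the states from which each class has a non-empty winning template (Theorems 2 and 3). Generalized ConSTels miss a three-state co-Büchi game. Hence the co-Büchi cases of Theorem 5 and Corollary 1 in [1] are false, and no other choice of ConSTel repairs them. Local templates reach exactly as far as memoryless strategies. They therefore miss a conjunction of one Büchi and one co-Büchi objective.

(ii) *Size:* A generalized ConSTel for a Büchi objective can be made to compose with every compatible safety objective. Up to polynomial factors, the worst-case size of such a template equals a covering number for minimal transversals. For $m$ actions, this number lies between $2^{\Omega(\sqrt m)}$ and $2^{O(\sqrt{m\log m})}$ (Theorem 4). Subsuming all winning ConSTels can require $\binom m{\lfloor m/2\rfloor}$ series, even with arbitrary summands (Theorem 5).

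The examples of non-maximality in [1,2] concern the outputs of particular algorithms, whereas our bounds hold for entire template languages. The closest result to Theorem 3 is due to Chatterjee [7]. He shows, using turn-based stochastic games, that finite-memory strategies and finite-precision strategies win no more concurrent parity games almost surely than uniform memoryless ones. Strategies that follow a local template may need both infinite memory and infinite precision, so that result does not apply to them.

We borrow several ideas. Replacing probability by a fairness condition is standard for turn-based games, see [5]. Growing deadlines are used in [6] to combine sure and probabilistic guarantees. Our estimates of the covering number apply depth-three circuit techniques of Paturi, Pudlák and Zane [13] and of Klawe et al. [11].

## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\mathcal D(A)$ for the distributions on a finite set $A$. A *transversal* of a family $H$ of sets is a set that meets every member of $H$. It is *minimal* if no proper subset is a transversal.

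**Concurrent Game Graphs.** A game graph $G=(V,\Gamma_1,\Gamma_2,\delta)$ has finitely many states and non-empty finite action sets $\Gamma_1(u),\Gamma_2(u)$ at each state $u$. The actions $a$ and $b$ lead from $u$ to $\delta(u,a,b)$. For $d\in\mathcal D(\Gamma_1(u))$, put $\Pr_u^{d,b}(w)=d(\{a\mid\delta(u,a,b)=w\})$.

We use two predecessor operators. We have $u\in\mathsf{pre}(Y)$ if some action of Player 1 leads from $u$ into $Y$ against every $b$. We have $u\in\mathsf{Apre}(Z,X)$ if there is $\tau\subseteq\Gamma_1(u)$ such that, for every $b$, the set $\delta(u,\tau,b)$ is contained in $Z$ and meets $X$.

**Strategies.** A strategy maps finite sequences of states to distributions over available actions. It is *memoryless* if it depends only on the last state. For a Player 1 strategy $\pi$, a *$\pi$-play* is a sequence $\rho\in V^\omega$ such that each $\rho_{i+1}$ equals $\delta(\rho_i,a,b)$ for some $b$ and some $a$ in the support of $d_i:=\pi(\rho_{\le i})$.

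**Winning Conditions.** Let $\inf(\rho)$ be the set of states that occur infinitely often in $\rho$. A *Muller objective* $\Phi$ depends only on $\inf(\rho)$, so we also say that a set of states satisfies $\Phi$. Büchi objectives $\Box\Diamond I$, co-Büchi objectives $\Diamond\Box I$, parity objectives and their conjunctions are Muller objectives. We also use safety objectives $\Box Q$. A strategy *wins* from $v$ if the objective holds with probability 1 against every Player 2 strategy.

We rely on two standard facts.

- **(F1)** Let $A_i\in\mathcal F_{i+1}$ be events for a filtration $(\mathcal F_i)$. Almost surely, infinitely many $A_i$ occur if and only if $\sum_i\Pr(A_i\mid\mathcal F_i)=\infty$. This is Lévy's extension of the Borel–Cantelli lemmas [15].
- **(F2)** In finite turn-based stochastic parity games, both players have pure memoryless strategies that are optimal from all states [16]. Consequently, if some state has value less than 1, then some state has value 0. Otherwise, Player 1's optimal strategy would keep the conditional winning probability above a positive constant, and would win almost surely by Lévy's zero-one law [15].

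**Strategy Templates.** A *ConSTel* [1] gives each state $u$ a set $\mathsf S(u)$ of unsafe actions, a set $\mathsf C(u)$ of co-live actions, and a non-empty family $\mathsf H(u)$ of action sets. It also has a family $\mathsf P\subseteq2^V$ of live groups. A strategy $\pi$ *follows* it from $v$ if every $\pi$-play from $v$ satisfies $d_i(\mathsf S(\rho_i))=0$ for all $i$, $\sum_i d_i(\mathsf C(\rho_i))<\infty$, and

$$\sum_{i:\,\rho_i\in U}\ \min_{\gamma\in\mathsf H(\rho_i)}d_i(\gamma)=\infty\qquad\text{for each }U\in\mathsf P\text{ that meets }\inf(\rho).$$

It is *conflict-free* if, for every $u$, neither $\Gamma_1(u)$ nor any member of $\mathsf H(u)$ is contained in $\mathsf S(u)\cup\mathsf C(u)$.

For any template $\Lambda$, let $\Lambda[v]$ be the set of strategies that follow it from $v$. We call $\Lambda$ *winning from $v$* if they all win from $v$. It *certifies* $v$ if, in addition, $\Lambda[v]\ne\emptyset$.

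In [1], a follower must comply from all initial states. Our negative results also cover that convention. Indeed, if such a follower exists, every member of $\Lambda[v]$ can be turned into one by changing it only on histories that do not start in $v$.

## 3 Overview and Problem Statement

We ask which states templates can certify, and how large a template must be to remain usable when objectives are added. Three games illustrate the answers.

**Matching Pennies with a Pass.** The states are $s$, *bad* and *goal*. The state *goal* is absorbing, *bad* returns to $s$, and the transitions at $s$ are as follows.

| | $b_1$ | $b_2$ | pass |
|---|---|---|---|
| $a_1$ | goal | bad | $s$ |
| $a_2$ | bad | goal | $s$ |

The objective is $\Diamond\Box\{s,\textit{goal}\}$. Uniform play wins, since each round at $s$ without a pass reaches *goal* with probability $1/2$.

The natural live group requires $\sum_i\min(d_i(a_1),d_i(a_2))=\infty$. A strategy that alternates between uniform play and the pure action $a_1$ meets this requirement. Player 2 defeats it by passing in the uniform rounds and playing $b_2$ in the others. Section 5 shows that every generalized ConSTel fails here.

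**Repeated Hide-or-Run.** This classical game [8,9] has states $s$, *home* and *wet*. The last two return to $s$.

| | wait | throw |
|---|---|---|
| hide | $s$ | home |
| run | home | wet |

The objective $\Box\Diamond\{\textit{home}\}\wedge\Diamond\Box\{s,\textit{home}\}$ is a parity objective. Player 1 wins by running with probability $2^{-k}$ throughout the $k$-th stay at $s$. That stay ends almost surely, and it ends in *wet* with probability at most $2^{-k}$. No memoryless strategy wins: Player 2 always waits if it never runs, and always throws otherwise. Section 5 deduces that no local template certifies $s$.

**The Guessing Game $G_m$.** At the initial state $s$, Player 1 picks $\ell\in[m]$ and Player 2 picks $j\in[m]$. The play moves to $c_j$ if $\ell=j$ and to $u_j$ otherwise. At $u_j$, Player 1 either *retries*, returning to $s$, or *falls back* to $f_j$. All states $c_j$ and $f_j$ are absorbing, and they form the Büchi set.

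A later safety requirement may forbid one of $c_j,f_j$ for each $j$. For non-empty $x\subseteq[m]$, let

$$Q_x=V\setminus\big(\{f_j\mid j\in x\}\cup\{c_j\mid j\notin x\}\big).$$

Player 1 wins the conjunction with $\Box Q_x$ by guessing uniformly in $x$ and retrying at $u_j$ exactly when $j\in x$. A template chosen before $x$ is known must recognize that all actions of $x$ are mixed *simultaneously*. Section 6 determines the cost of doing so.

## 4 Greatest Winning Templates

All proofs for this section and the next two are given in Appendix A.

**Template Formalization.** A *trace* is a pair $\theta=(E,D)$. Here $E\subseteq V\times V$ is a non-empty, strongly connected set of edges with state set $V(E)$, and $D$ gives each $u\in V(E)$ a sequence $D_u\in\mathcal D(\Gamma_1(u))^\omega$. In the trace of a $\pi$-play, $E$ is the set of edges taken infinitely often, and $D_u(n)$ is the distribution played at the $n$-th visit to $u$.

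**Definition 1.** A *local template* consists of a safety function $\mathsf S$ and a set of *accepted* traces. Acceptance must be unaffected by adding or deleting finite prefixes of the sequences $D_u$. A strategy follows the template from $v$ if each of its plays from $v$ gives probability 0 to unsafe actions and has an accepted trace.

Local templates can express conditions on arbitrary series, on long-run averages, and on decay rates at each state.

**Definition 2.** A *test* is a pair $(u,H)$, where $H$ is a non-empty family of subsets of $\Gamma_1(u)$. It *diverges* on $(E,D)$ if $u\in V(E)$ and $\sum_n\min_{\gamma\in H}D_u(n)(\gamma)=\infty$. A *generalized ConSTel* is a local template with a finite list of tests, such that acceptance depends only on $E$ and on which tests diverge. Its *size* is the sum of $|H|$ over the list.

Every finite intersection of ConSTels is a generalized ConSTel. The size does not charge for the Boolean function that combines the tests.

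The *profile* of a trace $(E,D)$ is the pair $(E,K)$, where

$$K_u=\Big\{\tau\subseteq\Gamma_1(u)\ \Big|\ \tau\neq\emptyset,\ \sum_n\min_{a\in\tau}D_u(n)(a)=\infty\Big\}.$$

Each $K_u$ is non-empty and closed under non-empty subsets. Every such family occurs, as one sees by cycling through the uniform distributions on its members.

**Lemma 1.** *For $u\in V(E)$, a test $(u,H)$ diverges if and only if $K_u$ contains a transversal of $H$. Hence generalized ConSTels are exactly the local templates whose acceptance depends only on the profile.*

**Template Construction.** Templates constrain all plays, including those of probability zero. The next definition isolates the traces that matter.

**Definition 3.** A trace $(E,D)$ is *credible* if there are sequences $b_u\in\Gamma_2(u)^\omega$ such that, for all $u\in V(E)$ and $w\in V$,

$$(u,w)\in E\iff\sum_n\Pr\nolimits_u^{D_u(n),\,b_u(n)}(w)=\infty.$$

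A profile $(E,K)$ is *plausible* if the following hold for all $u\in V(E)$.

- **(P1)** For each $\tau\in K_u$, some $b$ satisfies $\{u\}\times\delta(u,\tau,b)\subseteq E$.
- **(P2)** For each $(u,w)\in E$, we have $w=\delta(u,a,b)$ for some $\{a\}\in K_u$ and some $b$.

The actions $b_u(n)$ need not be those that produced the play. This freedom is the source of our lower bounds: a local template cannot tell which distribution met which opponent action.

For a Muller objective $\Phi$, we define two templates without unsafe actions.

- The local template $\Lambda_{\rm loc}(\Phi)$ accepts a trace if $V(E)$ satisfies $\Phi$ or the trace is not credible.
- The generalized ConSTel $\Lambda_{\rm con}(\Phi)$ accepts a trace if $V(E)$ satisfies $\Phi$ or the profile is not plausible.

**Theorem 1.** *Let $\Phi,\Psi$ be Muller objectives and let $v$ be a state.*

1. *Both $\Lambda_{\rm loc}(\Phi)$ and $\Lambda_{\rm con}(\Phi)$ are winning from $v$ for $\Phi$.*
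2. *If a local template $\Lambda$ is winning from $v$ for $\Phi$, then $\Lambda[v]\subseteq\Lambda_{\rm loc}(\Phi)[v]$. If $\Lambda$ is also a generalized ConSTel, then $\Lambda[v]\subseteq\Lambda_{\rm con}(\Phi)[v]$.*
3. *We have $\Lambda_{\rm loc}(\Phi\wedge\Psi)=\Lambda_{\rm loc}(\Phi)\cap\Lambda_{\rm loc}(\Psi)$, and likewise for $\Lambda_{\rm con}$.*

Within each class, one template is thus optimal for permissiveness, completeness and composition together. It remains to decide when this template has a follower, and whether a small template can replace it.

## 5 Completeness and Strategy Extraction

We associate two turn-based stochastic games with $G$.

- In the *support game* $G^{\rm sup}$, Player 1 announces a non-empty set $\tau\subseteq\Gamma_1(u)$ and Player 2 picks $b$. Then $a$ is drawn uniformly from $\tau$, and the play moves to $\delta(u,a,b)$.
- In the *leaky game* $G^{\rm leak}$, a fair coin is tossed after the announcement. On tails, the round proceeds as in $G^{\rm sup}$. On heads, Player 2 picks both $a\in\tau$ and $b$.

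In both games, objectives are evaluated on the states of $G$.

**Theorem 2.** *For a parity objective and a state $v$, the following are equivalent.*

- *(a) Some generalized ConSTel certifies $v$.*
- *(b) Some conflict-free ConSTel certifies $v$.*
- *(c) Player 1 wins $G^{\rm leak}$ almost surely from $v$.*

*For the objective $\Diamond\Box I$, the set of these states is*

$$\nu Z.\,\mu X.\,\nu Y.\ \big(I\cap\mathsf{pre}(Y)\big)\cup\mathsf{Apre}(Z,X).\tag{1}$$

So for parity objectives, neither Boolean combinations nor templates with conflicts certify any additional state.

In matching pennies with a pass, Player 2 wins the leaky game by passing on tails and forcing a mismatch on heads. This gives the following consequence.

**Corollary 1.** *In a three-state co-Büchi game, there is a state from which uniform memoryless play wins but which no generalized ConSTel certifies.*

*Remark 1.* Theorem 5 and Corollary 1 of [1] assert that the computed co-Büchi template is always conflict-free and has a follower. In our example, Algorithm 1 of [1] returns the live group $\{s\}$ with $\mathsf H(s)=\{\{a_1\},\{a_2\},\emptyset\}$, where the empty set comes from the action *pass*. Every strategy violates this template on the play $s^\omega$. Formula (1) gives the largest region that any corrected algorithm can certify with ConSTels.

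Local templates can handle this example, because they can keep probabilities away from zero. Their own limit is the following.

**Theorem 3.** *For a parity objective and a state $v$, the following are equivalent.*

- *(a) Some local template certifies $v$.*
- *(b) Some memoryless strategy wins from $v$.*
- *(c) Player 1 wins $G^{\rm sup}$ almost surely from $v$.*

Applying this to repeated hide-or-run gives the next corollary.

**Corollary 2.** *In a three-state game whose objective is the conjunction of one Büchi and one co-Büchi objective, there is an almost-sure winning state that no local template certifies.*

*Remark 2.* Finite memory inside the template does not help. Taking the product of $G$ with a deterministic finite automaton over $V$ does not change the winner of $G^{\rm sup}$ or $G^{\rm leak}$.

The locality assumption cannot be dropped, however. In hide-or-run, require that $\sum d_i(\text{run})$ diverges during an infinite stay at $s$, and converges over the rounds *that end a stay*. The strategy of Section 3 complies. Every complying strategy wins by (F1), since each throw ends a stay. This condition is not local because it pairs a distribution with its outcome.

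## 6 Composition of Strategy Templates

The mildest case of incremental synthesis adds one safety objective to an existing template.

**Definition 4.** A template $\Lambda$ is *safety-complete* for $\Phi$ at $v$ if it is winning from $v$ and, whenever $\Phi\wedge\Box Q$ can be won from $v$, some strategy in $\Lambda[v]$ wins $\Box Q$.

Let $\kappa(m)$ be the least value of $\sum_r|H_r|$ over lists $H_1,H_2,\dots$ of families of subsets of $[m]$ such that every $x\subseteq[m]$ with $|x|\ge2$ is a minimal transversal of some $H_r$.

**Theorem 4.** *Let $m\ge3$.*

1. *No finite intersection of ConSTels is safety-complete for the Büchi game $G_m$ at $s$.*
2. *Every generalized ConSTel that is safety-complete for $G_m$ at $s$ has size at least $\kappa(m)$.*
3. *Every Büchi game with $n$ states and at most $m$ Player 1 actions per state has a generalized ConSTel of size at most $n(\kappa(m)+m)$ that is safety-complete at every state. It is followed from $v$ by every memoryless strategy that wins from $v$. If the game is turn-based, size $nm$ suffices.*
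4. *We have*
$$\frac{2^{\sqrt{m/2}}}{\sqrt{2m}+4}\ \le\ \kappa(m)\ \le\ 2^{O(\sqrt{m\log m})}.$$

The conjunctions used in part 2 have memoryless winning strategies. So the same lower bound holds for every winning generalized ConSTel that admits all memoryless winning strategies of $G_m$.

*Remark 3.* We do not close the gap of $\sqrt{\log m}$ in the exponent. A family $H$ is a monotone CNF, and its minimal transversals are its minterms. The gap is therefore a question about monotone depth-three circuits. The corresponding gap for Majority was recently closed using negations [12], and the monotone case is left open in [10].

The bound in part 2 depends on the data structure of [1]. By the argument of Lemma 1, the series of $k$-th largest probabilities diverges exactly when $K_u$ contains a set of size $k$. With these summands added, the construction for part 3 needs only $2m$ series per state.

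For matching the permissiveness of $\Lambda_{\rm con}$, no choice of summands avoids exponential growth. Here a *series* is any expression $\sum_n g(D_u(n))$ with a state $u$ and a function $g:\mathcal D(\Gamma_1(u))\to[0,\infty)$.

**Theorem 5.** *Let $m\geq4$. Let $\Lambda$ be a local template for $G_m$ whose acceptance depends only on $E$ and on which of $N$ given series diverge. Suppose that $\Lambda$ is winning from $s$, and that $\Lambda[s]\supseteq\Lambda'[s]$ for every conflict-free ConSTel $\Lambda'$ winning from $s$. Then $N\ge\binom m{\lfloor m/2\rfloor}$.*

This is tight up to a polynomial factor, since $\Lambda_{\rm con}$ needs fewer than $2^m$ tests per state.

## References

1. Anand, A., Baier, C., Chau, C., Klüppelholz, S., Mirzaei, A., Nayak, S.P., Schmuck, A.-K.: Concurrent permissive strategy templates. arXiv:2601.13500 (2026)
2. Anand, A., Nayak, S.P., Schmuck, A.-K.: Synthesizing permissive winning strategy templates for parity games. In: CAV (2023)
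3. Baier, C., Cauquil, D., Chau, C., Klüppelholz, S., Schmuck, A.-K.: Towards actionable strategy certificates in stochastic parity games. arXiv:2609.08529 (2026)
4. Baier, C., Katoen, J.-P.: Principles of Model Checking. MIT Press (2008)
5. Banerjee, T., Majumdar, R., Mallik, K., Schmuck, A.-K., Soudjani, S.: Fast symbolic algorithms for omega-regular games under strong transition fairness. TheoretiCS 2 (2023)
6. Berthon, R., Randour, M., Raskin, J.-F.: Threshold constraints with guarantees for parity objectives in Markov decision processes. In: ICALP (2017)
7. Chatterjee, K.: Bounded rationality in concurrent parity games. arXiv:1107.2146 (2011)
8. de Alfaro, L., Henzinger, T.A.: Concurrent omega-regular games. In: LICS (2000)
9. de Alfaro, L., Henzinger, T.A., Kupferman, O.: Concurrent reachability games. In: FOCS (1998)
10. Gurumukhani, M., Kleber, D., Paturi, R., Rosin, C., Saks, M., Talebanfard, N.: The exact complexity of Majority in depth-three circuits with bottom fan-in three. arXiv:2601.04072 (2026)
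11. Klawe, M., Paul, W.J., Pippenger, N., Yannakakis, M.: On monotone formulae with restricted depth. In: STOC (1984)
12. Lecomte, V., Ramakrishnan, P.: Optimal shallow circuits for Majority. arXiv:2609.34029 (2026)
13. Paturi, R., Pudlák, P., Zane, F.: Satisfiability coding lemma. Chicago J. Theor. Comput. Sci. (1999)
14. Phalakarn, K., Pruekprasert, S., Hasuo, I.: Winning strategy templates for stochastic parity games towards permissive and resilient control. In: ICTAC (2024)
15. Williams, D.: Probability with Martingales. Cambridge University Press (1991)
16. Chatterjee, K., Jurdziński, M., Henzinger, T.A.: Quantitative stochastic parity games. In: SODA (2004)

## A Formal Proofs of the Results

### A.1 Greatest Winning Templates

*Proof of Lemma 1.* If $\tau$ is a transversal of $H$, then $\min_{\gamma\in H}d(\gamma)\ge\min_{a\in\tau}d(a)$. This gives one direction.

Conversely, suppose that the test diverges, so $\emptyset\notin H$. Form $\tau_n$ by choosing from each $\gamma\in H$ an action that is most likely under $D_u(n)$. Then $\tau_n$ is a transversal, and

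$$\min_{\gamma\in H}D_u(n)(\gamma)\le|\Gamma_1(u)|\cdot\min_{a\in\tau_n}D_u(n)(a).$$

There are finitely many transversals, so one of them lies in $K_u$.

Finally, $\tau\in K_u$ holds exactly when the test $(u,\{\{a\}\mid a\in\tau\})$ diverges. Thus finitely many tests determine the profile. ∎

**Lemma 2.** *(i) Under any pair of strategies, the trace of the play is almost surely credible. (ii) Every credible trace has a plausible profile. (iii) Every plausible profile $(E,K)$ is the profile of a credible trace that uses only actions from $\bigcup K_u$ at each $u$.*

*Proof.* (i) Let $\mathcal F_i$ be generated by the history up to $\rho_i$ and by Player 2's actions up to and including $b_i$. Then $\Pr(\rho_{i+1}=w\mid\mathcal F_i)=\Pr_{\rho_i}^{d_i,b_i}(w)$. Apply (F1) to the events $(\rho_i,\rho_{i+1})=(u,w)$ for each pair $(u,w)$. Almost surely, the actions actually played witness credibility.

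(ii) Suppose that $\tau\in K_u$ violates (P1). Then at the $n$-th visit to $u$, the edges outside $E$ have total probability at least $\min_{a\in\tau}D_u(n)(a)$, whatever $b_u(n)$ is. So one of these edges has a divergent sum, contradicting credibility. For (P2), an edge with a divergent sum must arise from an action with a divergent sum.

(iii) At $u$, cycle through all pairs $(\tau,b)$ with $\tau\in K_u$ and $\{u\}\times\delta(u,\tau,b)\subseteq E$. For each pair, let $D_u(n)$ be uniform on $\tau$ and let $b_u(n)=b$. By (P1), the profile is $(E,K)$. Edges outside $E$ have probability zero. By (P2), every edge of $E$ has a divergent sum. ∎

Fix a local template $\Lambda$. Call an action $a$ *viable* at $u$ if $a\notin\mathsf S(u)$ and $\Lambda[\delta(u,a,b)]\ne\emptyset$ for all $b$. Since acceptance ignores prefixes, the continuation of a follower after any of its histories is again a follower. So every action that a follower gives positive probability along one of its plays is viable.

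**Lemma 3 (Replay).** *Let the local template $\Lambda$ be winning from $v$ for a Muller objective $\Phi$. Let $\theta=(E,D)$ be an accepted, credible trace that uses only viable actions. If some $\pi\in\Lambda[v]$ has a play from $v$ that visits $V(E)$, then $V(E)$ satisfies $\Phi$.*

*Proof.* Let $h$ be a prefix of that play ending in $V(E)$, and let the sequences $b_u$ witness credibility. Delete finite prefixes of $D_u$ and $b_u$ so that

$$\sum_{u\in V(E)}\ \sum_n\ \sum_{w:\,(u,w)\notin E}\Pr\nolimits_u^{D_u(n),\,b_u(n)}(w)\le\tfrac12 .$$

Draw independent states $X_{u,n}$ according to $\Pr_u^{D_u(n),b_u(n)}$. Consider the walk that starts in the last state of $h$ and moves to $X_{u,n}$ on its $n$-th visit to $u$.

Let $\Omega$ be the event that all pairs $(u,X_{u,n})$ lie in $E$ and that each edge of $E$ occurs among them infinitely often. The union bound and the second Borel–Cantelli lemma give $\Pr(\Omega)\ge1/2$. On $\Omega$, every edge of $E$ that leaves a recurring state of the walk also recurs. As $E$ is strongly connected, all its edges recur.

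We can therefore choose deadlines $0=t_0<t_1<\cdots$ such that, for each $k\ge1$,

$$\Pr\big(\Omega\text{ holds and some edge of }E\text{ is missed in the rounds }(t_{k-1},t_k]\big)\le2^{-k-2}.$$

With probability at least $1/4$, the walk stays in $E$ and takes every edge of $E$ in every such interval.

Define $\pi'$ as follows. It agrees with $\pi$ unless the history begins with $h$. After $h$, it plays $D_u(n)$ on the $n$-th visit to $u$. As soon as an edge outside $E$ is taken or a deadline is missed, it switches permanently to a strategy in $\Lambda[w]$, where $w$ is the current state. Such a strategy exists by viability.

The strategy $\pi'$ never uses an unsafe action. Each of its plays from $v$ is a $\pi$-play, or ends with a play of a follower, or has trace $\theta$ up to prefixes. Hence $\pi'\in\Lambda[v]$.

Player 2 can produce $h$ with positive probability and then play $b_u(n)$ on the $n$-th visit to $u$. This gives $\inf(\rho)=V(E)$ with positive probability. Since $\pi'$ wins, $V(E)$ satisfies $\Phi$. ∎

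*Proof of Theorem 1.* Part 1 follows from Lemma 2(i) and (ii). Part 3 holds because credibility and plausibility do not depend on the objective.

For part 2, take a play from $v$ of some $\pi\in\Lambda[v]$. Its trace is accepted and uses only viable actions. If the trace is credible, then the play satisfies $\Phi$ by Lemma 3. Thus $\pi\in\Lambda_{\rm loc}(\Phi)[v]$.

Now let $\Lambda$ be a generalized ConSTel, and suppose that the profile of the play is plausible. Lemma 2(iii) gives a credible trace with the same profile that uses only viable actions. This trace is accepted by Lemma 1, so Lemma 3 applies again. ∎

### A.2 Completeness

The next lemma converts an arbitrary sequence of distributions, online, into moves of the turn-based games. For a finite set $A$, a sequence $D\in\mathcal D(A)^\omega$ and $J\subseteq\mathbb N$, put

$$\operatorname{div}(J)=\Big\{a\ \Big|\ \sum_{n\in J}D(n)(a)=\infty\Big\},\qquad\mathcal S=\{\operatorname{div}(J)\mid J\text{ infinite}\},\qquad\tau^*=\operatorname{div}(\mathbb N).$$

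The members of $\mathcal S$ are non-empty, and $\tau^*$ is the largest of them.

**Lemma 4 (Rounding).** *(i) There is a partition $(J_\tau)_{\tau\in\mathcal S}$ of $\mathbb N$ with $\operatorname{div}(J_\tau)=\tau$. (ii) There is a rule that, given $D(1),\dots,D(n)$, outputs a pair $(\tau,a)$ with $a\in\tau\subseteq A$ and $D(n)(a)>0$. For every $D$, the pairs it outputs infinitely often are exactly those with $a\in\tau\in\mathcal S$.*

*Proof.* For non-empty $\tau$, a *$k$-block* is a finite set of indices on which every $a\in\tau$ has total mass at least 1, while $A\setminus\tau$ has total mass at most $2^{-k}$. If $\tau\in\mathcal S$, then for every $k$ there are $k$-blocks beyond every index. Conversely, a union $J$ of disjoint $k$-blocks, one for each $k\geq1$, has $\operatorname{div}(J)=\tau$.

(i) Choose pairwise disjoint blocks, one for each $k$ and each $\tau\in\mathcal S$. Let $J_\tau$ be the union of the blocks for $\tau$, and add all unused indices to $J_{\tau^*}$.

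(ii) Say that $\tau$ *fires* for the $k$-th time as soon as the indices read since its previous firing contain a $k$-block for $\tau$. Then $\tau$ fires infinitely often if and only if $\tau\in\mathcal S$. Whenever $\tau$ fires, append all pairs $(\tau,a)$ with $a\in\tau$ to a queue.

At step $n$, remove and output the oldest queued pair $(\tau,a)$ with $D(n)(a)>0$. If there is none, take a most likely action $a$ of $D(n)$. Output it together with the most recently fired set containing it, or with $\{a\}$ if no such set has fired.

Suppose that $a\in\tau\in\mathcal S$. Then $(\tau,a)$ is queued infinitely often. Each copy is eventually output, because $D(n)(a)>0$ infinitely often and only finitely many entries are older.

Suppose that $\tau\notin\mathcal S$. Then $\tau$ is queued only finitely often. An action that is most likely infinitely often lies in $\tau^*$, and $\tau^*$ fires infinitely often. So the default rule also outputs $\tau$ only finitely often. ∎

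**Lemma 5.** *Let $\Phi$ be a parity objective, and suppose that Player 1 does not win $G^{\rm sup}$ (respectively $G^{\rm leak}$) almost surely from $v$. Then every strategy $\pi$ in $G$ has a play from $v$ that violates $\Phi$ and has a credible trace (respectively a plausible profile).*

*Proof.* Let $R$ be the set of states on $\pi$-plays from $v$. For $u\in R$, let $A(u)$ contain the actions to which $\pi$ gives positive probability at $u$ on some such play. Restrict the turn-based game to $R$ and to announcements $\tau\subseteq A(u)$.

This restricts only Player 1, so $v$ still has value less than 1. By (F2), Player 2 has a pure memoryless strategy $\beta$ that wins the restricted game almost surely from some $u_0\in R$. Write $\beta(u,\tau)$ for its reply to $\tau$ at $u$. In the leaky game this is the reply on tails, and $\beta$ also specifies a pair $(a',b')$ with $a'\in\tau$ for heads.

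Take a $\pi$-history from $v$ to $u_0$ and extend it as follows. Each state $u$ runs its own copy of the rule of Lemma 4 on the distributions that $\pi$ plays at $u$, with $A=A(u)$. On output $(\tau,a)$, move to $\delta(u,a,\beta(u,\tau))$. In the leaky case, on every second output of $(\tau,a')$ at $u$, move to $\delta(u,a',b')$ instead.

The result is a $\pi$-play. Let $(E,D)$ be its trace, ignoring the initial history. Let $\mathcal S_u$ and $\tau_u^*$ be the objects of Lemma 4 for $D_u$. By Lemma 4(ii), the edges of $E$ that leave $u$ are exactly those that have positive probability under $\beta$ after some announcement in $\mathcal S_u$.

Against $\beta$, Player 1 can reach $V(E)$ from $u_0$ with positive probability. Announcing uniformly random members of $\mathcal S_u$ from then on gives an irreducible Markov chain on $V(E)$. Since $\beta$ wins almost surely, $V(E)$ violates $\Phi$.

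In the support game, put $b_u(n)=\beta(u,\tau)$ for $n\in J_\tau$, using Lemma 4(i). The sum for an edge $(u,w)$ diverges exactly when $w=\delta(u,a,\beta(u,\tau))$ for some $a\in\tau\in\mathcal S_u$. So the trace is credible.

In the leaky game, every member of $K_u$ is contained in $\tau^*_u\in\mathcal S_u$. Hence $\beta(u,\tau_u^*)$ witnesses (P1). Every edge of $E$ that leaves $u$ arises from an action in $\tau_u^*$, which gives (P2). ∎

*Proof of Theorem 2.* The implication (b)⇒(a) is trivial, and (a)⇒(c) follows from Theorem 1 and Lemma 5.

For the rest, consider a pure memoryless strategy $\tau=(\tau_u)_u$ in $G^{\rm leak}$. A *$\tau$-edge* is a pair $(u,\delta(u,a,b))$ with $a\in\tau_u$. A *trap* is a non-empty set $M$ that is strongly connected by its internal $\tau$-edges and in which every $u$ has an action $b$ with $\delta(u,\tau_u,b)\subseteq M$.

Traps are exactly the state sets of the end components of the Markov decision process induced by $\tau$. Indeed, Player 2 needs such an action $b$ on tails, and may take any $\tau$-edge on heads. Almost surely the recurring states form an end component, and every reachable end component can be made the recurring set with positive probability [4, Sec. 10.6]. Hence:

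> (∗) The strategy $\tau$ wins from $v$ if and only if every trap reachable from $v$ along $\tau$-edges satisfies the objective.

*(c)⇒(b).* Take a winning $\tau$ by (F2). Put $\mathsf S(u)=\Gamma_1(u)\setminus\tau_u$, $\mathsf C(u)=\emptyset$ and $\mathsf H(u)=\{\{a\}\mid a\in\tau_u\}$, and let $\mathsf P$ consist of all singletons. This ConSTel is conflict-free, and uniform play on the sets $\tau_u$ follows it.

On any play of any follower, $\tau_u\in K_u$ for all recurring $u$, and only $\tau$-edges are used. The profile is almost surely plausible by Lemma 2. By (P1), $\inf(\rho)$ is then a reachable trap, which satisfies the objective by (∗).

*Formula (1).* Let $Z^*$ be the set (1), and let $W$ be the almost-sure winning region of $G^{\rm leak}$ for $\Diamond\Box I$.

To show $Z^*\subseteq W$, put $X_0=\emptyset$ and $X_i=\nu Y.(I\cap\mathsf{pre}(Y))\cup\mathsf{Apre}(Z^*,X_{i-1})$. These sets increase to $Z^*$. For $u\in X_i\setminus X_{i-1}$, let $\tau_u$ witness $u\in\mathsf{Apre}(Z^*,X_{i-1})$ if possible, and $u\in I\cap\mathsf{pre}(X_i)$ otherwise. No $\tau$-edge leaves $Z^*$.

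Let $M\subseteq Z^*$ be a trap, and let $i$ be least with $M\cap X_i\ne\emptyset$. No state of $M\cap X_i$ is of the first kind, as $M$ would then meet $X_{i-1}$. So these states lie in $I$ and their $\tau$-edges stay in $X_i$. Strong connectivity gives $M\subseteq X_i$, hence $M\subseteq I$. By (∗), $Z^*\subseteq W$.

Conversely, let $\tau$ win from all of $W$. Then no $\tau$-edge leaves $W$. Put

$$X^*=\mu X.\,\nu Y.\,(I\cap\mathsf{pre}(Y))\cup\mathsf{Apre}(W,X).$$

Suppose that $W\not\subseteq X^*$, and let $M$ be a bottom strongly connected component of the graph of $\tau$-edges on $W\setminus X^*$. No $u\in M$ lies in $\mathsf{Apre}(W,X^*)\subseteq X^*$. So each has an action $b$ with $\delta(u,\tau_u,b)\subseteq W\setminus X^*$, and this set lies in $M$. Thus $M$ is a trap, and $M\subseteq I$ by (∗).

All $\tau$-edges from $M$ end in $M\cup X^*$. Hence $Y=M\cup X^*$ satisfies $Y\subseteq(I\cap\mathsf{pre}(Y))\cup\mathsf{Apre}(W,X^*)$. The greatest such $Y$ is $X^*$, a contradiction. Therefore $W\subseteq X^*$, so $W$ is a post-fixed point of the outer operator in (1), and $W\subseteq Z^*$. ∎

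*Proof of Theorem 3.* The implication (a)⇒(c) follows from Theorem 1 and Lemma 5. For (c)⇒(b), take a pure memoryless winning strategy $\tau$ by (F2), and play uniformly on $\tau_u$ in $G$.

For (b)⇒(a), let $\pi$ be memoryless and winning from $v$. Consider a $\pi$-play from $v$ with a credible trace $(E,D)$. Let $B_u$ be the set of actions that occur infinitely often in the witness $b_u$. Since $D_u$ is constant, the edges of $E$ that leave $u$ are exactly those with positive probability under $\pi(u)$ and some $b\in B_u$.

Player 2 can reach $V(E)$ with positive probability and then play uniformly on the sets $B_u$. This gives $\inf(\rho)=V(E)$ with positive probability, so $V(E)$ satisfies the objective $\Phi$. Thus $\pi\in\Lambda_{\rm loc}(\Phi)[v]$, and $\Lambda_{\rm loc}(\Phi)$ certifies $v$. ∎

### A.3 Composition

For $x\subseteq[m]$, let $E_x=\{(s,u_j),(u_j,s)\mid j\in x\}$. For $|x|\ge2$, let $p_x$ be the profile with edge set $E_x$ in which $K_s$ consists of all non-empty subsets of $x$, and $K_{u_j}=\{\{\text{retry}\}\}$ for $j\in x$. Obtain $p_x^-$ from $p_x$ by removing the single set $x$ from $K_s$.

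**Lemma 6.** *Let $\Lambda$ be a generalized ConSTel that is safety-complete for $G_m$ at $s$, and let $|x|\ge2$. Then $\Lambda$ accepts $p_x$ and rejects $p_x^-$. All actions occurring in $p_x$ are viable.*

*Proof.* Some $\pi\in\Lambda[s]$ wins $\Box Q_x$. Along its plays, it guesses only in $x$, and it always retries at $u_j$ for $j\in x$.

Build a $\pi$-play by running the rule of Lemma 4 at $s$. On successive outputs of an action $\ell$, move to the states $u_j$ with $j\in x\setminus\{\ell\}$ in cyclic order. The play has a profile $(E_y,K)$ with

$$y=\bigcup_{\ell\in\tau^*}(x\setminus\{\ell\}).$$

It never reaches the Büchi set, so its profile is not plausible by Theorem 1. Condition (P2) holds, and so does (P1) at each $u_j$. Hence some $\tau\in K_s$ violates (P1).

Any $j\in y\setminus\tau$ would witness (P1) for $\tau$. So $y\subseteq\tau\subseteq\tau^*\subseteq x$. This is impossible if $\tau^*$ is a singleton. Therefore $|\tau^*|\ge2$, which gives $y=x=\tau$. The profile is thus $p_x$. Since it comes from a play of a follower, it is accepted and its actions are viable.

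The profile $p_x^-$ is plausible, because each $\tau\subsetneq x$ can be answered by some $j\in x\setminus\tau$. It avoids the Büchi set, so it is rejected by Lemmas 2(iii) and 3. ∎

*Proof of Theorem 4.*

*Part 1.* Suppose that a finite intersection of ConSTels is safety-complete. By Lemma 6, it accepts $p_{\{1,2\}}$ and $p_{\{2,3\}}$. Let $p$ be their componentwise union.

By Lemma 1, a test diverges on $p$ exactly when it diverges on one of the two profiles. So all co-live series converge on $p$. A live group that meets the states of $p$ meets the states of one of the two profiles, so its series diverges. Thus $p$ is accepted.

But $p$ is plausible: answer $\{1,2\}$ by 3 and $\{2,3\}$ by 1. It uses only viable actions and avoids the Büchi set. This contradicts Lemmas 2(iii) and 3.

*Part 2.* Let $|x|\ge2$. By Lemma 6, some test $(s,H)$ diverges on $p_x$ but not on $p_x^-$. By Lemma 1, $x$ is a transversal of $H$ and no proper subset of $x$ is. So the tests at $s$ form a list as in the definition of $\kappa(m)$.

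*Part 3.* Identify each $\Gamma_1(u)$ with a subset of $[m]$. At $u$, use the tests $\{\{a\}\}$ for all actions $a$, together with an optimal list for $\kappa(m)$ whose sets are intersected with $\Gamma_1(u)$.

The singleton tests determine $\tau_u^*=\bigcup K_u$. If $|\tau^*_u|\ge2$, then some listed $H$ has $\tau_u^*$ as a minimal transversal, and this test diverges exactly when $\tau_u^*\in K_u$. So the tests detect whether $\tau_u^*\in K_u$, and in that case they determine $K_u$.

Accept a profile if $\tau_u^*\in K_u$ for all $u\in V(E)$ and $\Lambda_{\rm con}(\Box\Diamond I)$ accepts it. This template has the required size, and it is winning from every state by Theorem 1.

Let $\pi$ be memoryless and winning from $v$. On each of its plays from $v$, we have $\tau_u^*=\operatorname{supp}\pi(u)\in K_u$ for all recurring $u$. If the profile is plausible, then (P1) lets Player 2 keep the play in $V(E)$ after reaching it with positive probability. So $V(E)$ meets $I$. Hence $\pi$ follows the template.

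A conjunction $\Box\Diamond I\wedge\Box Q$ becomes a Büchi objective when the states outside $Q$ are turned into sinks outside $I$. Memoryless strategies suffice for almost-sure Büchi objectives [8]. The template is therefore safety-complete.

In a turn-based game, one player has a single action at each state. Then (P1) holds for $\tau$ exactly when it holds for all singletons in $\tau$. So $\Lambda_{\rm con}$ itself needs only the singleton tests.

*Part 4.* For the lower bound we use the coding argument of [13]. Take a list of total size $N=\kappa(m)$, and let $k\ge1$. It contains at most $N$ non-empty families. If $x$ is a minimal transversal of $H$, then each $j\in x$ has a set $\gamma_j\in H$ with $\gamma_j\cap x=\{j\}$. Call $x$ *short for $H$* if all these sets can be chosen of size at most $k$.

Fix $H$, and generate a random subset of $[m]$ by deciding the elements in a uniformly random order. Include $j$ if some set of $H$ contains $j$ and all its other elements have already been excluded. Otherwise toss a fair coin.

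A forced decision never disagrees with a transversal that matches the earlier decisions. For a short $x$, each $j\in x$ is forced whenever it comes last in $\gamma_j$, which has probability at least $1/k$. By Jensen's inequality, $x$ is generated with probability at least $2^{-m+|x|/k}$. So at most $2^{m-m/(2k)}$ sets of size at least $m/2$ are short for $H$.

A minimal transversal that is not short meets some listed set of size $t\ge k+1$ in exactly one element. For a fixed listed set, this holds for a fraction $t2^{-t}\le(k+1)2^{-k-1}$ of all subsets of $[m]$.

At least half of all subsets have size at least $m/2$, and the list covers them because $m\ge3$. Therefore

$$\tfrac12\le N\big(2^{-m/(2k)}+(k+1)2^{-k-1}\big).$$

Put $r=\sqrt{m/2}$ and $k=\lfloor r\rfloor$. The right-hand side is at most $N(r+2)2^{-r}$, which gives the lower bound.

For the upper bound we use the block construction of [11]. Split $[m]$ into $q$ blocks $B_i$ of size at most $t=\lceil m/q\rceil$. For each non-zero vector $(k_1,\dots,k_q)$ with $0\le k_i\le|B_i|$, form the family that contains, for every $i$ with $k_i\geq 1$, all subsets of $B_i$ of size $|B_i|-k_i+1$.

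The minimal transversals of this family are exactly the sets $x$ with $|x\cap B_i|=k_i$ for all $i$. The total size is at most $(t+1)^q\,q\,2^t$. Taking $q=\lceil\sqrt{m/\log m}\rceil$ gives $2^{O(\sqrt{m\log m})}$. ∎

*Proof of Theorem 5.* Let $k=\lfloor m/2\rfloor\ge2$, and fix $x\subseteq[m]$ of size $k$. Let $\Lambda'_x$ be the ConSTel with no unsafe or co-live actions whose live groups are $\{s\}$ and the sets $\{u_j\}$ for $j\notin x$. Put $\mathsf H(s)=\{\{j\}\mid j\in x\}$, put $\mathsf H(u_j)=\{\{\text{fall back}\}\}$ for $j\notin x$, and put $\mathsf H(u)=\{\Gamma_1(u)\}$ elsewhere. This ConSTel is conflict-free.

To see that it is winning from $s$, suppose that a play of a follower avoids the Büchi set and has a plausible profile. Then $x\in K_s$, so by (P1) some $u_j$ with $j\notin x$ recurs. But then $\{\text{fall back}\}\in K_{u_j}$, which violates (P1). By Lemma 2, every follower wins.

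Let $\pi_x$ cycle at $s$ through the uniform distributions on all $k$-subsets of $[m]$, and let it retry at $u_j$ exactly when $j\in x$. It follows $\Lambda'_x$, and hence $\Lambda$. As $k\ge2$, it has a play that cycles through the states $u_j$ with $j\in x$. The trace $\theta$ of this play has edge set $E_x$, is accepted, and uses only viable actions.

Obtain $\theta^-$ from $\theta$ by deleting all occurrences of the uniform distribution on $x$ from $D_s$. This trace is credible. On successive occurrences of a $k$-set $\tau\ne x$, let Player 2 cycle through the non-empty set $x\setminus\tau$. Each such reply $j$ leads surely to $u_j$, and every $j\in x$ is used infinitely often. By Lemma 3, $\theta^-$ is rejected.

So one of the $N$ series diverges on $\theta$ and converges on $\theta^-$. Its summand is positive at the uniform distribution on $x$ and zero at the uniform distribution on every other $k$-set. Different sets $x$ therefore need different series, and $N\ge\binom mk$. ∎
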